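# NONPARAMETRIC BANDITS WITH COVARIATES: REGRET OVER ALL COVARIATE SETS AT ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lai and Robbins (1985) showed that an efficient rule samples a unit-variance normal arm with gap $\Delta$ about $2\Delta^{-2}\log n$ times. In the contextual theory of Kim, Lai and Xu (2020), this count becomes a Radon–Nikodym derivative, which determines the regret over every covariate set. We ask which bounds on this derivative, in terms of the local gap, a single rule can guarantee. For Hölder means of any order, any dimension and any number of arms, the answer is an integral test that is necessary and sufficient up to constants. The resulting pointwise Lai–Robbins bound has an exponent that depends on the number of arms and does not improve beyond two derivatives. The minimax rates over individual covariate sets turn out to be incompatible, by a power of $n$, when the smoothness exceeds 2 for two arms, or 1 for three or more. We also find the minimax total regret under the linear margin condition, without the customary regularity assumption on the decision regions.

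*Key words and phrases:* arm elimination, contextual multi-armed bandits, integral test, minimax regret, subgroup regret.

## 1. Introduction and Background

Lai and Robbins (1985) reduced the $k$-armed bandit problem of Robbins (1952) to the expected number $\mathbb E\tau_n(j)$ of pulls of each inferior arm $j$. For normal rewards with unit variance and gap $\Delta_j$, they found that $2\Delta_j^{-2}\log n$ pulls are asymptotically necessary and sufficient. Lai (1987) treated gaps that shrink with $n$, for which $\log(n\Delta_j^2)$ replaces $\log n$. Our subject is the form that these results take at an individual covariate value.

Sections 1.1–1.3 pose the question and review earlier work. Section 2 gives the integral test, a rule that attains it, and its consequences. Section 3 treats total regret under a margin condition. All proofs are in the Supplementary Material below.

### 1.1 Regret as a measure on the covariate space

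At time $t$ a rule sees a covariate $x_t$, drawn independently from $H$, and chooses an arm $\phi_t$. Let $\mu_j(x)$ be the mean reward of arm $j$, and let $\Delta_j(x)=\max_i\mu_i(x)-\mu_j(x)$. Let $\tau_n(j,B)$ count the pulls of $j$ with $x_t\in B$. Kim, Lai and Xu (2020) write $\mathbb E\tau_n(j,x)$ for the derivative of $\mathbb E\tau_n(j,\cdot)$ with respect to $H$, and define the regret over a Borel set $B$ as

$$R_{n,\phi}(B)=\sum_{j=1}^k\int_B\Delta_j(x)\,\mathbb E\tau_n(j,x)\,dH(x).\tag{1.1}$$

Their minimax risk takes the worst case over $B$. Since (1.1) is a positive measure, that worst case is the whole space, and it says little about a small subpopulation. To protect every $B$, one has to bound $\mathbb E\tau_n(j,x)$ itself. We use their definitions but none of their theorems.

### 1.2 Total regret in nonparametric contextual bandits

For $p$ covariates, Hölder smoothness $\beta\le1$ and margin exponent $\alpha$, Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) obtained the rate $n^{1-(1+\alpha)\beta/(2\beta+p)}$. The binned elimination rule of the latter paper discards an arm with gap $\Delta$ after a time of order $\Delta^{-2-p/\beta}$, up to a logarithm.

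Hu, Kallus and Mao (2022) extended the rate to $\beta>1$, up to logarithms. They assume that the region where an arm is optimal fills a fixed fraction of every small ball centered in it. Their reason is that data from an arm are costly to collect near an isolated part of its region. We make no such assumption, and we compute that cost.

### 1.3 Sharing the cost of exploration

Raghavan et al. (2018) showed, in linear models, that the presence of one group can raise the regret of another. Baek and Farias (2021) showed, for finitely many groups, that rules with optimal total regret can divide it very unequally. Lattimore (2015) characterized the attainable vectors of regrets against individual arms when there are no covariates. I know of no such characterization for covariate sets in a nonparametric model.

## 2. Theory of Simultaneous Regret Bounds

To separate competition between arms from edge effects, we take covariates in the torus $\mathbb T^p=\mathbb R^p/\mathbb Z^p$. Section 3 returns to the cube. The rewards are $y_t=\mu_{\phi_t}(x_t)+e_t$, with independent standard normal $e_t$.

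Fix $k\ge2$, $p\ge1$, $\beta>0$ and $L\ge1$, and put $r=\lceil\beta\rceil-1$. The family $\mathcal P$ consists of all $(H,\mu_1,\dots,\mu_k)$ such that:

- $H$ has a density with values in $[1/L,L]$;
- each $\mu_j$ takes values in $[0,1]$, its partial derivatives of order at most $r$ are bounded by $L$, and those of order $r$ are $(\beta-r)$-Hölder with constant $L$.

Rules may be randomized and may depend on $n\ge2$ and $(k,p,\beta,L)$. Unless otherwise stated, positive constants $c,C$ and those implied by $\asymp$ depend only on $(k,p,\beta,L)$. The volume of a set $B$ is $|B|$.

### 2.1 An integral test for the sampling density

An *envelope* is a function $N:(0,\infty)\to(0,\infty)$ for which $\Delta N(\Delta)$ is nonincreasing. It is *attainable* at horizon $n$ if one rule satisfies, throughout $\mathcal P$,

$$\mathbb E\tau_n(j,x)\le N(\Delta_j(x))\quad\text{for all $j$ and almost all $x$ with }\Delta_j(x)>0.\tag{2.1}$$

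Equivalently, the regret due to arm $j$ over every $B$ is at most $\int_{B\cap\{\Delta_j>0\}}\Delta_jN(\Delta_j)\,dH$.

Let $m=\min(k-2,p)$. For $z=(z',z'')\in\mathbb R^m\times\mathbb R^{p-m}$, define

$$G(z)=|z'|+|z''|^2,\qquad I_N(\delta)=\delta^2\int_{|z|\le\delta^{1/\beta}}N\big(\delta+G(z)\big)\,dz.\tag{2.2}$$

**Theorem 1.** *(i) There is a constant $a\in(0,1)$ such that every envelope attainable at horizon $n$ satisfies*

$$I_N(\delta)\ge a\log\frac{an}{N(\delta)}\qquad\text{for all }0<\delta\le a.\tag{2.3}$$

*(ii) If an envelope satisfies (2.3) for some $a\in(0,1)$, then $\Delta\mapsto CN(\Delta/C)$ is attainable at horizon $n$, where $C$ depends only on $(a,k,p,\beta,L)$.*

The function $G$ describes the least favorable shape of a gap near its minimum. The maximum of $k-1$ smooth competitors can rise linearly on both sides in $k-2$ directions, and only quadratically in the others. The integral $I_N(\delta)$ measures the information that (2.1) allows a rule to collect about an arm lying $\delta$ below that maximum.

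### 2.2 Scheduled arm elimination and averaged interpolation

We describe the rule for part (ii). First replace $N$ by $N(a\,\cdot)$. Put $\delta_l=2^{-l}$, $h_l=\delta_l^{1/\beta}$ and

$$v(\delta,g)=\min(g,\delta^{1/\beta})^m\min(\sqrt g,\delta^{1/\beta})^{p-m},\qquad S_l=\sum_{i=0}^lN(\delta_i)\,v(\delta_l,\delta_i).\tag{2.4}$$

The rule has constants $\kappa,\eta$ (small) and $A$ (large), chosen in that order in S1.

**Sampling.** Stage $l=0,1,\dots$ lasts $n_l=\lceil AN(\delta_l)\rceil$ rounds. In it, $\phi_t$ is uniform on a set $K_l(x_t)$ of surviving arms. The sets $K_0,K_1,K_2$ contain all arms.

**Interpolation.** Let $\Pi$ be the space of polynomials of degree at most $r$, and let $d=\dim\Pi$. To *extract an interpolant* from a list of observations, choose $d$ of them whose covariates maximize the absolute Vandermonde determinant, breaking ties by time order. Interpolate their rewards in $\Pi$ and remove them from the list. If no nonsingular $d$-tuple remains, the interpolant is $0$.

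**Estimation.** After stage $l\ge1$, partition $\mathbb T^p$ into equal cubes $Q$ with side in $[\kappa h_l/2,\kappa h_l]$. Let $Q^+$ be the concentric cube with three times the side. Define

$$\mathcal I_l=\Big\{i\le l:N(\delta_i)v(\delta_l,\delta_i)\ge \frac{S_l}{2(l+1)}\Big\},\qquad M_{il}=\lfloor\eta\, n_iv(\delta_l,\delta_i)\rfloor .$$

For each $i\in\mathcal I_l$, list all stage-$i$ observations of arm $j$ in $Q^+$ and extract $M_{il}$ interpolants. On $Q$, the estimate $\hat\mu_{j,l}$ is the average of these $M_l=\sum_{i\in\mathcal I_l}M_{il}$ polynomials, or $0$ if $M_l=0$.

**Arm elimination.** Set

$$K_{l+2}(x)=\Big\{j\in K_{l+1}(x):\max_{j'\in K_{l+1}(x)}\hat\mu_{j',l}(x)-\hat\mu_{j,l}(x)\le\tfrac78\delta_l\Big\}.\tag{2.5}$$

Because the schedule is fixed, an arm can remain in use where it is already known to be inferior. Those pulls supply the data needed at neighboring covariates, where its gap is smaller.

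### 2.3 Asymptotic efficiency over covariate sets

The first consequence is a pointwise counterpart of the bounds of Lai and Robbins (1985) and Lai (1987).

**Corollary 1.** *Let*

$$\gamma=2+\frac{m}{\min(\beta,1)}+\frac{p-m}{\min(\beta,2)}.$$

*The envelope $C\Delta^{-\gamma}\log(e+n\Delta^\gamma)$ is attainable. Conversely, fix $\gamma'\le\gamma$ and suppose that (2.1) can be met with $N(\Delta)=b_n\Delta^{-\gamma'}$. Then $b_n\ge c\log n$ for large $n$. If $\gamma'<\gamma$, then $b_n$ is at least a positive power of $n$ for large $n$.*

For every $\beta\ge2$, the exponent is thus $2+p/2$ for two arms. Each further arm adds $1/2$ until the exponent reaches $2+p$, its value for Lipschitz means.

We next compare rules designed for one set $B$ with rules that must serve all sets. Put $\bar\epsilon_n=n^{-\beta/(2\beta+p)}$, and define $\epsilon_n$ by

$$n\epsilon_n^3J(\epsilon_n)=1,\qquad J(\delta)=\int_{|z|\le\delta^{1/\beta}}\frac{dz}{\delta+G(z)}.$$

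**Theorem 2.** *Let $B$ range over the Borel sets of positive volume.*

*(i) For each $B$, with constants independent of $B$,*
$$c\,n\bar\epsilon_n\le\inf_\phi\sup_{\mathcal P}\frac{R_{n,\phi}(B)}{H(B)}\le C\,n\bar\epsilon_n(\log n)^{3/2}.$$

*(ii) For a single rule serving all sets,*
$$\inf_\phi\sup_{\mathcal P}\sup_B\frac{R_{n,\phi}(B)}{H(B)}\asymp n\epsilon_n,$$
*and $\epsilon_n$ has the following order.*

| Case | Order of $\epsilon_n$ |
|---|---|
| $\beta\le1$, or $k=2$ and $\beta\le2$ | $\bar\epsilon_n$ |
| $k=2,\ \beta>2,\ p=1$ | $n^{-2/5}$ |
| $k=2,\ \beta>2,\ p=2$ | $(n\log n)^{-1/3}$ |
| $k=2,\ \beta>2,\ p\ge3$ | $n^{-\beta/(3\beta+p-2)}$ |
| $m=1,\ \beta>1$ | $(n\log n)^{-\beta/(3\beta+p-1)}$ |
| $m\ge2,\ \beta>1$ | $n^{-\beta/(3\beta+p-1)}$ |

*(iii) Let $m\ge2$ and $\beta>1$. Any sequence of rules attaining the order in (ii) has worst-case total regret of order at least $n\epsilon_n^{1+2/\beta}$. This exceeds $n\bar\epsilon_n$ by a power of $n$ when $\beta^2-5\beta>2p$.*

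Outside the first row of the table, exchanging $\inf_\phi$ and $\sup_B$ therefore changes the exponent of $n$. For example, take $p=1$, $\beta=2$ and $k\ge3$. Any one set can be given regret $n^{3/5}$ per unit mass, up to logarithms. The best guarantee that holds for all sets has exact order $n^{2/3}(\log n)^{-1/3}$.

## 3. Margin Condition and Concluding Remarks

The same geometry changes the total regret. Let $\mathcal P_\Gamma$ consist of the members of $\mathcal P$ that satisfy the margin condition with exponent one:

$$H\{x:0<\Delta_j(x)\le u\text{ for some }j\}\le\Gamma u\qquad\text{for all }u>0.\tag{3.1}$$

**Theorem 3.** *Let $\beta>1$ and let $\Gamma$ be sufficiently large. Define*

$$\gamma_1=\begin{cases}3+(p-1)/\beta,&k\ge3,\\ 3+(p-2)/\beta,&k=2,\ p\ge2,\ \beta>2,\\ 2+p/\beta,&\text{otherwise.}\end{cases}$$

*Then, with constants that may also depend on $\Gamma$,*

$$c\,n^{1-2/\gamma_1}\le\inf_\phi\sup_{\mathcal P_\Gamma}R_{n,\phi}(\mathbb T^p)\le C\,n^{1-2/\gamma_1}(\log n)^2.$$

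The third case is the rate of Hu, Kallus and Mao (2022), now obtained without their regularity assumption. In the first two cases their rate cannot be achieved without such an assumption. With one covariate and $\beta=2$, the rate is $n^{1/5}$ for two arms and $n^{1/3}$ for three.

On the cube $[0,1]^p$, a corner acts like additional arms. Theorem 1, Corollary 1 and the order $n\epsilon_n$ in Theorem 2(ii) hold there with $m=p$ for every $k\ge2$, as shown at the end of S1.

Three matters are left open: the logarithmic factors in Theorems 2(i) and 3, other margin exponents, and the full trade-off between total and worst-set regret. Theorem 2(iii) gives only a lower bound at one end of that trade-off.

---

# Supplementary Material

## S1 Background literature and proof of Theorem 1

The lower bound uses a change of measure in the manner of Lai and Robbins (1985). Elimination on a halving schedule, with horizon-dependent error probabilities, follows Auer and Ortner (2010). Tuples of maximal determinant are the barycentric spanners of Awerbuch and Kleinberg (2008).

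Let $\pi_t(j\mid x)$ be the probability, given the past, of choosing $j$ when $x_t=x$. Since $x_t$ is independent of the past, we may take $\mathbb E\tau_n(j,x)=\sum_{t\le n}\mathbb E\pi_t(j\mid x)$. Throughout, $h=\delta^{1/\beta}$.

**A two-point inequality.** In all lower bounds $H$ is uniform. Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$ and equal to 1 on $[-\frac14,\frac14]$. The *bump* at $\xi$ is

$$\psi_\xi(x)=3\delta\prod_{i=1}^p\psi\Big(\frac{x_i-\xi_i}{C_*h}\Big).$$

It is supported in a cube $Q_\xi$ of side $C_*h$. It equals $3\delta$ on the concentric cube of half that side, its *plateau*. For $C_*$ large and $\delta$ small, $\frac12-\delta$ plus any sum of bumps with disjoint cubes is an admissible mean.

Suppose that instance 1 is obtained from instance 0 by adding $\psi_\xi$ to $\mu_k$. By the chain rule, the Kullback–Leibler divergence of their histories is

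$$\mathrm{KL}=\tfrac12\int\psi_\xi^2(x)\,\mathbb E_0\tau_n(k,x)\,dx\le\tfrac92\delta^2\,\mathbb E_0\tau_n(k,Q_\xi).\tag{S1}$$

The Bretagnolle–Huber inequality states that $\int\min(dP_0,dP_1)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Apply it to the $[0,1]$-valued statistic $\pi_t(k\mid x)$, sum over $t$, and integrate over a Borel set $D$. This gives

$$\mathbb E_0\tau_n(k,D)+\sum_{j<k}\mathbb E_1\tau_n(j,D)\ge\tfrac12n|D|e^{-\mathrm{KL}}.\tag{S2}$$

**Proof of Theorem 1(i).** Let $q_1,\dots,q_{m+1}$ be the vertices of a regular simplex centered at $0\in\mathbb R^m$, with $q_1=0$ if $m=0$. For a small $c$, put

$$\mu_j(z)=\tfrac12+c\sum_{i\le m}q_{j,i}\sin2\pi z_i+c\sum_{i>m}\sin^2\pi z_i\quad(j\le m+1),\qquad\mu_k=\tfrac12-\delta.\tag{S3}$$

This is possible because $m+1\le k-1$. Any remaining arms have mean 0. On a fixed neighborhood of the origin, $\Delta_k\ge\delta+c'G$. Moreover, $\Delta_k(0)=\delta$.

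Let instance 1 add the bump at the origin. Let $D$ be a ball in its plateau on which $\delta\le\Delta_k\le2\delta$ in instance 0. In instance 1, every arm $j<k$ has gap at least $\delta$ on $D$. Since $N$ is nonincreasing, (2.1) and (S2) give

$$\mathrm{KL}\ge\log\frac{n}{2kN(\delta)}.\tag{S4}$$

By (2.1) and (S1), $\mathrm{KL}\le\frac92\delta^2\int_{Q_0}N(\delta+c'G(z))\,dz$. Choose a constant $\theta\le\min(c',1)$ such that $\theta Q_0\subset\{|z|\le h\}$. Then $c'G(z)\ge G(\theta z)$, and a change of variables gives $\mathrm{KL}\le\frac92\theta^{-p}I_N(\delta)$. With (S4), this proves (2.3) for a small constant $a$. ∎

**Geometry of the gap.** The next lemma shows that no instance is worse than (S3).

**Lemma 1.** *Let $0<\delta\le g\le1$ and $0<\kappa\le\frac14$. For every instance, arm $j$ and point $x$, there is a convex body $W\ni x$, within distance $\kappa h/2$ of $x$, such that $|W|\ge c_\kappa v(\delta,g)$ and $\Delta_j\le\Delta_j(x)+g$ on $W$.*

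*Proof.* Enumerate the functions $\mu_i-\mu_j$, $i\ne j$, as $f_1,\dots,f_{k-1}$, so that $\Delta_j=\max(0,f_1,\dots,f_{k-1})$. Put $s=\theta\min(\sqrt g,h)$, where $\theta\le\kappa/2$ is a small constant.

If $\beta\le1$, then $v(\delta,g)=h^p$, and the ball of radius $s$ about $x$ works.

If $\beta>1$, then $s^{\min(\beta,2)}\le\theta g$. Hence $f_i(x+z)\le f_i(x)+\nabla f_i(x)\cdot z+g/2$ for $|z|\le s$. Let

$$W_0=\{z:|z|\le s,\ |\nabla f_i(x)\cdot z|\le g/2\text{ for }i\le k-2\}.$$

These $k-2$ gradients are bounded and lie in a subspace of dimension $m$. So $W_0$ contains the product of a ball of radius $c\min(g,s)$ in that subspace and a ball of radius $s/2$ in its orthogonal complement. Thus $|W_0|\ge2c_\kappa v(\delta,g)$.

Take $W=x+\{z\in W_0:\nabla f_{k-1}(x)\cdot z\le0\}$. As $W_0$ is symmetric, $|W|\ge|W_0|/2$. ∎

**Lemma 2.** *The following hold for all $P\in\Pi$, with $c$ and $C_0\ge1$ depending only on $p$ and $r$.*

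*(a) Every convex body $W$ contains sets $W^1,\dots,W^d$, each of volume at least $c|W|$, such that $\sup_W|P|\le C_0\max_b|P(z_b)|$ for every choice of $z_b\in W^b$.*

*(b) Every nonempty compact set $T$ contains at most $d$ points $z_b$ such that $\sup_T|P|\le d\max_b|P(z_b)|$.*

*Proof.* Statement (a) is affine invariant. By John's theorem we may assume that $W$ contains the unit ball and lies in the concentric ball of radius $p$. Fix $d$ points in the open unit ball with nonzero Vandermonde determinant, and take small balls about them.

For (b), choose a basis of the restrictions of $\Pi$ to $T$, and points of $T$ maximizing its absolute determinant. By Cramer's rule, the Lagrange functions of these points are bounded by 1 on $T$. ∎

**Proof of Theorem 1(ii).** Let the rule run indefinitely. Fix an instance, an arm $j_0$ and a point $x_0$ with $\Delta=\Delta_{j_0}(x_0)>0$. Let $l_0\ge1$ be the least index with $\delta_{l_0}<\Delta$. For the rescaled $N$, we show that $\mathbb E\tau_n(j_0,x_0)\le CN(\Delta/4)$. This is trivial if $N(\delta_{l_0})>a^2n/e$, so assume otherwise. Constants may now depend on $a$.

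*Step 1: sample sizes.* The set $\{|z|\le h_l:G(z)\le2\delta_i\}$ has volume at most $Cv(\delta_l,\delta_i)$. Split (2.2) according to the dyadic size of $\delta_l+G(z)$, assigning values at least 1 to $i=0$. For any envelope, this gives

$$I_N(\delta_l)\le C\delta_l^2S_l.\tag{S5}$$

Monotonicity gives $I_{N(a\,\cdot)}(\delta)\ge I_N(a\delta)$. Hence the rescaled envelope satisfies (2.3) for all $\delta\le1$.

Put $\lambda_l=\log(en/N(\delta_l))$. For $l\le l_0$, our assumption gives $\lambda_l\ge1$ and $\log(an/N(\delta_l))\ge\lambda_l/2$. Therefore $S_l\ge c4^l\lambda_l$, and in particular $N(1)\ge c$. The indices in $\mathcal I_l$ carry at least half of $S_l$, and $l+1\le2^l$. For fixed $\eta$ and large $A$, it follows that

$$M_{il}\ge c\eta A\,2^l\lambda_l\quad(i\in\mathcal I_l),\qquad M_l\ge c\eta A\,\delta_l^{-2}\lambda_l.\tag{S6}$$

*Step 2: local good events.* Let $U_l$ be the ball of radius $C_1h_l$ about $x_0$. Choose $C_1$ so that $Q^+\subset U_{l-1}$ whenever a level-$l$ cube $Q$ meets $U_l$. For fixed $\kappa$, the number of such cubes is bounded.

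Let $E_l$ be the event that $|\hat\mu_{j,l}(x)-\mu_j(x)|\le\delta_l/16$ for all $j$ and all $x\in U_l$ with $\Delta_j(x)\le2\delta_l$. On $E_1\cap\dots\cap E_l$,

$$\{j:\Delta_j(x)\le\tfrac34\delta_l\}\subset K_{l+2}(x)\subset\{j:\Delta_j(x)\le\delta_l\}\qquad(x\in U_l).\tag{S7}$$

Indeed, this holds for $l=0$. If it holds for $l-1$, then $K_{l+1}(x)$ contains a best arm and only arms with gap at most $2\delta_l$. The estimated gaps in (2.5) are then within $\delta_l/8$ of the true gaps, which gives (S7).

We claim that, for $1\le l\le l_0$,

$$\mathbb P(E_1\cap\dots\cap E_{l-1}\cap E_l^c)\le CN(\delta_l)/n.\tag{S8}$$

*Step 3: the design.* Fix a level-$l$ cube $Q$ meeting $U_l$, an arm $j$, and a point $x$ of the nonrandom set $T=\{x\in\bar Q:\Delta_j(x)\le2\delta_l\}$.

For $i\in\mathcal I_l$, Lemma 1 with $(\delta,g)=(\delta_l,\delta_i)$ gives a body $W_i\subset Q^+$ containing $x$, on which $\Delta_j\le3\delta_i$. Arm $j$ belongs to $K_i$ throughout $W_i$. This is automatic for $i\le2$. For $i\ge3$ it follows from (S7) on $E_1\cap\dots\cap E_{i-2}$, an event determined before stage $i$.

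On that event, the number of stage-$i$ pulls of $j$ in each set $W_i^b$ of Lemma 2(a) is conditionally binomial, with mean at least $c'_\kappa n_iv(\delta_l,\delta_i)$. Choose $\eta\le c_\kappa'/(2d)$, so that this mean is at least $2dM_{il}$. Let $D_i$ be the event that all $d$ counts are at least $dM_{il}$. By Chernoff's bound, $D_i$ fails with conditional probability at most $de^{-M_{il}/4}$.

On $D_i$, each $W_i^b$ still contains a listed covariate before each of the $M_{il}$ extractions. The chosen tuple is therefore nonsingular. By maximality and Cramer's rule, its Lagrange polynomials are bounded by 1 at all listed covariates. By Lemma 2(a), they are bounded by $C_0$ at $x$.

*Step 4: the estimation error.* Let $P_Q$ be the Taylor polynomial of $\mu_j$ at the center of $Q$. Choose $\kappa\le\frac14$ so that $|\mu_j-P_Q|\le\delta_l/(64d^2C_0)$ on $Q^+$. On $\bigcap_{i\in\mathcal I_l}D_i$,

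$$|\hat\mu_{j,l}(x)-P_Q(x)|\le\frac{\delta_l}{64d}+\frac1{M_l}\Big|\sum_{i\in\mathcal I_l}1_{D_i}Z_i\Big|,$$

where $Z_i$ is a linear combination of $dM_{il}$ stage-$i$ errors with coefficients bounded by $C_0$.

Allocation within a stage does not use that stage's rewards. So, given the earlier stages and the covariates and arms of stage $i$, the variable $1_{D_i}Z_i$ is centered normal with variance at most $dC_0^2M_{il}$. Successive conditioning in the moment generating function shows that the last term exceeds $\delta_l/(64d)$ with probability at most $2\exp(-cM_l\delta_l^2)$.

Apply this at the points of $T$ given by Lemma 2(b). Outside the exceptional events, the polynomial $\hat\mu_{j,l}-P_Q$ is bounded by $\delta_l/32$ on $T$. Hence $|\hat\mu_{j,l}-\mu_j|\le\delta_l/16$ there. By (S6), a union bound over the cubes, arms, points and stages gives failure probability at most

$$C\big\{(l+1)e^{-c\eta A2^l\lambda_l}+e^{-c\eta A\lambda_l}\big\}\le Ce^{-\lambda_l}$$

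for large $A$. This proves (S8).

*Step 5: conclusion.* On $E_1\cap\dots\cap E_{l_0}$, (S7) shows that $\pi_t(j_0\mid x_0)=0$ after stage $l_0+1$. Since $N(\delta_{i+1})\ge2N(\delta_i)$ and $N(1)\ge c$,

$$\mathbb E\tau_n(j_0,x_0)\le\sum_{i\le l_0+1}n_i+C\sum_{l\le l_0}N(\delta_l)\le CN(\delta_{l_0+1})\le CN(\Delta/4).\qquad∎$$

**Covariates in the cube.** Take $m=p$. In Lemma 1, let $W$ be the part of $[0,1]^p$ within distance $\theta\min(g,h)$ of $x$. In (S3), use the single competitor $\mu_1(z)=\frac12+c\sum_iz_i$, and place the bump at the corner $0$. With all sets intersected with the cube, the rest of the proof is unchanged. Corollary 1 and the order $n\epsilon_n$ in Theorem 2(ii) are deduced below from Theorem 1 alone.

## S2 Proofs of Corollary 1 and Theorem 2(ii), (iii)

**Proof of Corollary 1.** Let $N(\Delta)=\Delta^{-\gamma}\log(e+n\Delta^\gamma)$. It is an envelope, because $\gamma\ge2$ and $(e+u)\log(e+u)\ge2u$ for $u\ge0$. Since $v(\delta,\delta)=\delta^{\gamma-2}$, restricting (2.2) to $G\le\delta$ gives

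$$I_N(\delta)\ge c\delta^\gamma N(2\delta)\ge c\log(e+n\delta^\gamma)\ge c\log(n/N(\delta)).$$

Theorem 1(ii) now applies.

For the converse we may assume $\gamma'\ge\gamma-1$, since gaps are at most 1. Use (S5) and $v(\delta_l,\delta_i)\le\delta_i^{\gamma-2}$ to obtain $I_N(\delta_l)\le Cb_n\delta_l^{\gamma-\gamma'}$. Take $\delta_l\asymp n^{-1/(2\gamma)}$. Either $b_n>n^{1/4}$, or (2.3) gives $I_N(\delta_l)\ge c\log n$ for large $n$. Both assertions follow. ∎

**Proof of Theorem 2(ii).** A rule with $R_{n,\phi}(B)\le\rho H(B)$ for all $B$ and all instances attains the envelope $N(\Delta)=\rho/\Delta$. A rule attaining this envelope has $R_{n,\phi}(B)\le k\rho H(B)$. For this envelope $I_N(\delta)=\rho\delta^2J(\delta)$, and $\delta J(\delta)$ is increasing.

Take $\rho=n\epsilon_n$. For $\delta\ge\epsilon_n$ we have $I_N(\delta)\ge\delta/\epsilon_n=n/N(\delta)$. For $\delta<\epsilon_n$ the right side of (2.3) is negative. So Theorem 1(ii) gives the upper bound.

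Conversely, suppose that $\rho/\Delta$ is attainable, and put $\delta=e\rho/(an)$. If $\delta>a$, then $\rho\ge cn$. Otherwise (2.3) gives $n\delta^3J(\delta)\ge e$, whence $\delta\ge\epsilon_n$. In both cases $\rho\ge cn\epsilon_n$.

Finally, for $\delta\le g\le1$ the set $\{|z|\le h:G\le g\}$ has volume $\asymp v(\delta,g)$. Hence $J(\delta)\asymp\sum_gv(\delta,g)/g$, summed over dyadic $g\in[\delta,1]$. As $\delta\to0$, this sum has the respective orders

$$h^p/\delta,\quad\delta^{-1/2},\quad\log(1/\delta),\quad h^{p-2},\quad h^{p-1}\log(1/\delta),\quad h^{p-1}$$

in the six rows of the table. Solving $n\delta^3J(\delta)=1$ gives the entries. ∎

**Proof of Theorem 2(iii).** Let the rule attain $\rho/\Delta$ with $\rho=C'n\epsilon_n$. Constants may depend on $C'$. Use (S3) with $m$ replaced by 2, without the $\sin^2$ terms, and with $\delta=2ek\rho/n$. Then $\Delta_k\ge\delta+c|(z_1,z_2)|$ near $\{z_1=z_2=0\}$.

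Center $\asymp h^{2-p}$ disjoint cubes $Q_\xi$ on that set. The argument for (S4) applies to each of them and gives $\mathrm{KL}\ge1$. By (S1), $\mathbb E_0\tau_n(k,Q_\xi)\ge2/(9\delta^2)$.

By (2.1), the part of $Q_\xi$ with $|(z_1,z_2)|\le\theta h$ contributes at most $C\rho\theta h^{p-1}\le C\theta\delta^{-2}$ of these pulls. For a small constant $\theta$, at least $1/(9\delta^2)$ expected pulls in each cube therefore have gap at least $ch$. The total regret is at least $ch^{3-p}\delta^{-2}\asymp n\epsilon_n^{1+2/\beta}$.

The last assertion holds because $(\beta+2)/(3\beta+p-1)<\beta/(2\beta+p)$ is equivalent to $\beta^2-5\beta>2p$. ∎

## S3 An index rule and proofs of Theorems 2(i) and 3

Linear bandit methods with local polynomial features were used for Hölder optimization by Liu, Wang and Singh (2021). Keeping only the observations with a large confidence width goes back to Auer (2002).

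**The rule.** For $0\le l\le\log_2n$, take the level-$l$ cubes of Section 2.2 with $\kappa=\frac14$. For such a cube $Q$, let $\varphi(x)$ be the vector of monomials of degree at most $r$ in $(x-x_Q)/h_l$, where $x_Q$ is its center. Each pair $(Q,j)$ keeps a record of observations. With sums over that record, define

$$V=I+\sum\varphi(x_t)\varphi(x_t)^\top,\qquad\hat\mu_{Q,j}=\varphi^\top V^{-1}\sum\varphi(x_t)y_t,\qquad w_{Q,j}=(\varphi^\top V^{-1}\varphi)^{1/2}.$$

A pull of $j$ enters the record exactly when $x_t\in Q^+$ and $w_{Q,j}(x_t)>\delta_l$ before the pull. An *index pull* chooses an arm maximizing

$$\min_{Q\ni x_t}\{\hat\mu_{Q,j}(x_t)+\omega w_{Q,j}(x_t)\},$$

where $\omega=C_2\sqrt{\log n}$ and $C_2$ is large. Fix $c_0\le\frac12$ smaller than the volume of a ball of radius $\frac14$.

**Lemma 3.** *There is $C_3\ge1$ such that the following hold with $u_l=2C_3\omega\delta_l$, even if some pulls are not index pulls. Let $Q$ have level at least $l$. For a Borel set $D\subset Q$, let $Z(D)$ count the index pulls of $j$ with $x_t\in D$ and $\Delta_j(x_t)>u_l$.*

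*(a) At most $C\delta_l^{-2}\log n$ pulls of $j$ have $x_t\in Q^+$ and $w_{Q,j}(x_t)>\delta_l$.*

*(b) $\mathbb EZ(Q)\le C\delta_l^{-2}\log n$.*

*(c) Let $F\subset Q^+$ with $|F|\ge c_0|Q|$, and let $Y$ count the rounds with $x_t\in F$ and $w_{Q,j}(x_t)>\delta_l$. Then $\mathbb EZ(D)\le H(D)(1+C|Q|^{-1}\mathbb EY)$.*

*Proof.* Each pull in (a) is recorded and multiplies $\det V$ by more than $1+\delta_l^2$. Since $\det V\le(Cn)^d$, (a) follows.

We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). For predictable regressors and conditionally standard normal errors, it states that, with probability at least $1-\zeta$ and at all times,

$$\Big\|V^{-1/2}\sum\varphi(x_t)e_t\Big\|^2\le\log\det V+2\log(1/\zeta).$$

The Taylor coefficients of $\mu_j$ are bounded. By (a) at the level of $Q$, the vector of recorded Taylor remainders has norm at most $C\sqrt{\log n}$. There are polynomially many records. So, with probability at least $1-1/n$, we have $|\hat\mu_{Q,j}-\mu_j|\le\omega w_{Q,j}$ on $Q$, for all $Q$, $j$ and times. Here the Taylor remainder at the point of evaluation is absorbed as well: if $Q$ has level $l'$, then (a) and $|\varphi|\ge1$ give $w_{Q,j}\ge c\delta_{l'}/\sqrt{\log n}$.

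Whenever these bounds hold, an index pull of $j$ at $x\in Q$ has $\Delta_j(x)\le2\omega w_{Q,j}(x)$. Together with (a), this gives (b).

For (c), note that $w_{Q,j}^2$ is a polynomial of degree at most $2r$. By compactness of the unit sphere of such polynomials, we can choose $C_3$ so that $w_{Q,j}\ge C_3^{-1}\sup_{Q^+}w_{Q,j}$ outside a subset of $Q^+$ of volume $c_0|Q|/2$.

Let $X$ count the rounds that begin with $\sup_{Q^+}w_{Q,j}>C_3\delta_l$. Each contributes to $Y$ with conditional probability at least $c|Q|$, so $\mathbb EX\le C|Q|^{-1}\mathbb EY$. A pull counted by $Z(D)$ occurs either in such a round or in one that begins with a failed confidence bound. Both events are independent of $x_t$. Hence $\mathbb EZ(D)\le H(D)(\mathbb EX+1)$. ∎

**Upper bound in Theorem 2(i).** Make index pulls on $B$, and choose arms uniformly off $B$. Take $l_*$ with $\delta_{l_*}\asymp\bar\epsilon_n$, a cube $Q$ of level $l_*$, and $l\le l_*$. Then

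$$\mathbb EZ(B\cap Q)\le C\,H(B\cap Q)\,|Q|^{-1}\delta_l^{-2}\log n.$$

If $|B\cap Q|\ge|Q|/2$, this follows from Lemma 3(b). Otherwise apply (c) with $F=Q\setminus B$. Each round counted by $Y$ pulls $j$ with probability $1/k$, so (a) gives $\mathbb EY\le C\delta_l^{-2}\log n$.

Now sum over arms, cubes and the gap ranges $(u_l,2u_l]$, noting that $u_0\ge1$. We obtain

$$R_{n,\phi}(B)\le CH(B)\,\omega\big(n\delta_{l_*}+h_{l_*}^{-p}\delta_{l_*}^{-1}\log n\big)\le CH(B)\,n\bar\epsilon_n(\log n)^{3/2}.\qquad∎$$

**Upper bound in Theorem 3.** Use index pulls throughout. Put $b=1$ if $k\ge3$, and $b=\min(\beta,2)$ if $k=2$. Fix $j$ and $l$, and let $T_l=\{u_l<\Delta_j\le2u_l\}$.

For $x\in T_l$, let $i$ be a best arm at $x$ and put $f=\mu_i-\mu_j$. Call $x$ *steep* if $k=2$ and $|\nabla f(x)|\ge C_4\omega h_l^{b-1}$, where $C_4$ is large. Call it *flat* otherwise.

*Flat points.* Consider the ball of radius $\theta h_l$ about a flat point, with $\theta$ a small constant. On it, $\Delta_i$ and $\Delta_j$ are at most $C\omega h_l^b$. This follows from the Lipschitz bound if $k\ge3$, and from Taylor's formula if $k=2$.

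The Taylor polynomial of $f$ at $x$ exceeds $\delta_l$ at $x$, and is within $\delta_l/2$ of $f$ on the ball. By equivalence of norms on $\Pi$, its modulus exceeds $\delta_l/2$ on a fixed fraction of the ball. There $f\ne0$, so $\Delta_i$ or $\Delta_j$ is positive.

By (3.1), any disjoint family of such balls has at most $C\omega h_l^{b-p}$ members. The flat points therefore lie in at most $C\omega h_l^{b-p}$ cubes of level $l$. By Lemma 3(b), they contribute regret at most

$$C(\log n)^2\,\delta_l^{-1}h_l^{b-p}.\tag{S9}$$

*Steep points.* Let a level-$l$ cube $Q$, of side $s$, contain a steep point $x$. Let $F\subset Q^+$ be the ball of radius $s/4$ centered at $x-\frac s2\nabla f(x)/|\nabla f(x)|$. On $F$,

$$f\le2u_l-|\nabla f(x)|s/4+Ch_l^b<-u_l.$$

A round counted by $Y$ thus pulls either arm $j$, or the other arm with gap above $u_l$. Apply Lemma 3(a) to the former, and Lemma 3(b) on the $3^p$ cubes of $Q^+$ to the latter. This gives $\mathbb EY\le C\delta_l^{-2}\log n$. By Lemma 3(c) and $H(T_l)\le2\Gamma u_l$, all steep points contribute at most

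$$C(\log n)^2\,h_l^{-p}.\tag{S10}$$

Since $\delta_l\le h_l^b$, the bound (S9) dominates (S10). Gaps up to $u_{l_*}$ contribute at most $\Gamma nu_{l_*}^2$. Sum over $l\le l_*$ and take $\delta_{l_*}\asymp n^{-1/(3+(p-b)/\beta)}$. This proves the upper bound except when $k=2$, $p=1$ and $\beta>2$.

In that case, the count of balls shows that flat points exist only if $C\omega h_l\ge1$. They cost at most a power of $\log n$ in all. Summing (S10) with $\delta_{l_*}\asymp\bar\epsilon_n$ completes the proof. ∎

**Lower bounds in Theorems 2(i) and 3.** Take $\mu_k=\frac12-\delta+\sum_\xi\sigma_\xi\psi_\xi$, with disjoint cubes $Q_\xi$ and $\sigma_\xi\in\{0,1\}$. Let $D_\xi$ be a subset of the plateau of $\psi_\xi$ on which $|\max_{j<k}\mu_j-\frac12|\le\delta/2$. Consider two vectors $\sigma$ that differ only at $\xi$, and write $R_0,R_1$ for their regrets. By (S2),

$$R_0(D_\xi)+R_1(D_\xi)\ge\tfrac14n\delta|D_\xi|e^{-\mathrm{KL}}.\tag{S11}$$

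For Theorem 2(i), let the other arms have mean $\frac12$, and let $\delta=c\bar\epsilon_n$. Then $\mathrm{KL}\le Cn\delta^2h^p\le C$. By averaging over translations of a grid, choose the centers so that the plateaus cover a fixed fraction of $B$. Let $D_\xi$ be the part of $B$ in the plateau. Averaging (S11) over $\sigma$ and summing over $\xi$ gives worst-case regret at least $cn\delta|B|$ over $B$.

For Theorem 3, let $\delta=cn^{-1/\gamma_1}$. In the three cases of the theorem, respectively, take:

1. $\mu_1,\mu_2=\frac12\pm c\sin2\pi x_1$, any remaining competitors equal to 0, and $q=1$;
2. $\mu_1=\frac12+c(\sin^2\pi x_1+\sin^2\pi x_2)$ and $q=2$;
3. $\mu_1=\frac12+c\sin2\pi x_1$ and $q=1$.

Place $\asymp h^{q-p}$ centers on $\{x_1=\dots=x_q=0\}$. We may then take $|D_\xi|\asymp\delta h^{p-q}$.

We check (3.1) for every $\sigma$. It suffices to consider small $u$, so the arms with mean 0 play no part. Two other means can differ by at most $u$ only where the trigonometric term is $O(u+\delta)$. That set has volume $O(u+\delta)$, which settles $u\ge\delta$.

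For $u<\delta$, that set has width $O(\delta^{1/q})$ in the first $q$ coordinates. This width is $o(h)$ because $\beta>q$, so the bumps do not depend on those coordinates there. Fix the other coordinates. In cases 1 and 3, each difference of means has $x_1$-derivative bounded away from zero, so it lies in $[-u,u]$ on a set of length $O(u)$. In case 2, the corresponding set is a disc or annulus of area $O(u)$ in the coordinates $(\sin\pi x_1,\sin\pi x_2)$. Thus (3.1) holds for large $\Gamma$.

In case 3, $\mathrm{KL}\le Cn\delta^2h^p\le C$. In cases 1 and 2, $\Delta_k\ge\delta$ on $Q_\xi$ when $\sigma_\xi=0$, so (S1) gives $\mathrm{KL}\le\frac92\delta R_0(Q_\xi)$. Hence either $\mathrm{KL}\le\frac92$ or $R_0(Q_\xi)\ge1/\delta\asymp n\delta|D_\xi|$.

In all cases, (S11) now gives $R_0(Q_\xi)+R_1(Q_\xi)\ge cn\delta|D_\xi|$. Averaging over $\sigma$ and summing over $\xi$ gives worst-case total regret at least $cn\delta^2\asymp n^{1-2/\gamma_1}$. ∎

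## Additional References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.* **24**.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *J. Mach. Learn. Res.* **3**, 397–422.

Auer, P. and Ortner, R. (2010). UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Period. Math. Hungar.* **61**, 55–65.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74**, 97–114.

Liu, Y., Wang, Y. and Singh, A. (2021). Smooth bandit optimization: Generalization to Hölder space. *Proc. International Conference on Artificial Intelligence and Statistics.*

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
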